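\documentclass[10pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\widetilde{\mathbf{y}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\til}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\res}{res}

\title{The convergence rate of the infinite bi-Lanczos method\\
with a random shift for entire problems of hyper-order zero}
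\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of the infinite bi-Lanczos method, in exact
arithmetic, for nonlinear eigenvalue problems given by an entire matrix function
$M$ of hyper-order zero. This class contains all entire problems of finite order,
and hence the delay eigenvalue problems. Let $b,c$ be any starting data for which
$f=c^*M^{-1}b$ is not rational. For almost every complex shift the method never
breaks down, and at step $k$ it approximates every simple pole of $f$ with error
$\eps_k^{1+o(1)}$, where $\eps_k$ is the error of best rational approximation of
degree $k$ to $f$. Along a subsequence of the steps all spurious approximations
leave every bounded set and, for generic $b,c$, the right and left eigenvector
approximations of simple eigenvalues converge superlinearly. Examples show that
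the rate can fail for a dense set of shifts, and that for any positive bound on
the hyper-order it can fail on a whole disk of shifts. The main tool is an energy
estimate for the recurrence coefficients as functions of the shift.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $M$ be an analytic $n\times n$ matrix function with $\det M\not\equiv0$, and
consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{eq:nep}
M(\lambda)x=0,\qquad M(\lambda)^*y=0,\qquad x,y\in\CC^n\setminus\{0\}.
\end{equation}
The infinite bi-Lanczos method of Gaaf and Jarlebring \cite{GJ} approximates
$\lambda$, $x$ and $y$ from the derivatives of $M$ at a shift $\sigma$. It is a
two-sided relative of the infinite Arnoldi method \cite{JMM}; see \cite{Mele} for
a symmetric variant. Convergence and breakdown are left open in \cite{GJ}. We
treat both questions for entire $M$ of \emph{hyper-order zero}, which means that
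\begin{equation}\label{eq:growth}
\text{for every }\varrho>0,\qquad
\|M(z)\|\le\exp\exp(|z|^{\varrho})\quad\text{for all large }|z|.
\end{equation}

The starting vectors are described by $b,c\in\CC^n$, and the eigenvalue
approximations depend only on $\sigma$ and on the scalar function
\[
f(z):=c^*M(z)^{-1}b.
\]
The poles of $f$ are eigenvalues. We call $b,c$ \emph{generic} if at every
eigenvalue $f$ has a pole of the same order as $M^{-1}$. Almost all $b,c$ are
generic. Fix a closed disk $K$ of positive radius without poles of $f$, and put
\[
\eps_k:=\inf\Big\{\max_K|f-p/q|:\ \deg p\le k,\ \deg q\le k\Big\}.
\]
Suppose that \eqref{eq:growth} holds and that $f$ is not rational. Our main
result, Theorem~\ref{thm:main}, states that for almost every $\sigma\in\CC$ there
is no breakdown, and that every simple pole $\lambda$ of $f$ has approximations
$\lambda^{(k)}$ with
\begin{equation}\label{eq:rate}
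|\lambda^{(k)}-\lambda|=\eps_k^{1+o(1)}=|\omega_1\cdots\omega_k|^{1+o(1)}
\qquad(k\to\infty).
\end{equation}
Here $\omega_j$ is the product of the $j$th pair of off-diagonal entries of the
Lanczos matrix. Thus, although the method minimizes nothing, one random scalar
makes it asymptotically as accurate as best rational approximation, along the
full sequence of steps. The number of correct digits can also be read off
asymptotically from the computed coefficients. No symmetry or normality is
assumed. For delay problems the error is at most $k^{-k+o(k)}$, and at most
$k^{-2k+o(k)}$ for infinitely many $k$.

The link between two-sided Lanczos methods and Pad\'e approximation is classical
\cite{Gragg,Gutknecht,FF}. In our case the $\lambda^{(k)}$ are poles of the
diagonal Pad\'e approximants of $f$ at $\sigma$. For $f$ meromorphic in $\CC$
these approximants converge in measure and in capacity \cite{Nuttall,Pom73}, so
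by a lemma of Gonchar \cite{Gonchar} each pole of $f$ attracts poles of the
approximants. This does not give \eqref{eq:rate}, because spurious poles may
gather at $\lambda$ itself. For a fixed expansion point, Edrei \cite{Edrei} proved
convergence almost everywhere when the order of $f$ is less than two, while Wallin
\cite{Wallin} found an entire function with divergence everywhere except at that
point. There is a detailed theory when the Lanczos matrix is assumed to be bounded
\cite{Beckermann}. Shao and Nakatsukasa \cite[Theorem~3.2]{SN} recently bounded the
eigenvalue error for rational approximations of $f$ that are assumed to have no
more poles than $f$ in the region of interest. We need neither assumption. In the
language of Pad\'e approximation, we obtain convergence almost everywhere, at the
best rate, for hyper-order zero and almost every expansion point.

The idea of the proof is the following. Let $\tau_k(\sigma)$ be the Hankel
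determinant whose vanishing signals a breakdown. Apart from the poles of $f$, the
function $\log|\tau_k(\sigma)|$ is subharmonic in $\sigma$. Its second difference
in $k$ is $\log|\omega_k|$, for which a crude upper bound is available, so it is
also nearly concave in $k$. These two properties bound the mixed derivative in
$k$ and $\sigma$ in the mean square. That derivative is essentially the diagonal of
the Lanczos matrix, and a Toda-type equation transfers the bound to the
$\omega_k$. The resulting control of near-breakdowns implies \eqref{eq:rate}.

Section~\ref{sec:pade} contains the algebraic identities. In
Section~\ref{sec:theory} we first prove a probabilistic bound for a finite run,
which needs analyticity only in a sufficiently large disk. We then deduce
\eqref{eq:rate} and treat spurious approximations and eigenvectors along a
subsequence. Section~\ref{sec:examples} shows that the assumptions cannot be
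dropped, and we end with a short discussion.

Throughout, arithmetic is exact, $\DD$ is the open unit disk,
$\|F\|_r:=\max_{|z|\le r}|F(z)|$, and $w:=z-\sigma$. Bold symbols denote infinite
matrices and vectors. Zeros and poles are counted with multiplicity.

\section{Reformulation in terms of Pad\'e approximants}\label{sec:pade}
\subsection{Moments and Ritz triplets}
Suppose that $\sigma$ is not an eigenvalue. Let $\bN=[N_1\ N_2\ \cdots]$ with
$N_j=-\frac1jM(\sigma)^{-1}M^{(j)}(\sigma)$, and let
$\bS\be_j=\frac1j\be_{j+1}$. The method of \cite{GJ} with shift $\sigma$ is the
two-sided Lanczos process for
\[
\bA=\be_1\otimes\bN+\bS\otimes I,\qquad
\bx=\be_1\otimes M(\sigma)^{-1}b,\qquad \by=\bN^*c,
\]
up to a scaling of the starting vectors $\bx,\by$. Every pair of starting vectors
admitted in \cite{GJ} has this form. We keep $b$ and $c$ fixed when $\sigma$
varies.

\begin{proposition}[Moments]\label{prop:moments}
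Write $M(z)^{-1}b=\sum x_jw^j$, $c^*M(z)^{-1}=\sum y_j^*w^j$ and
$f(z)=\sum f_jw^j$. Then
\[
\bA^j\bx=\sum_{i=0}^j\be_{i+1}\otimes\frac{x_{j-i}}{i!},\qquad
(\bA^*)^j\by=\sum_{i=0}^j(\bS^T\otimes I)^i\bN^*M(\sigma)^*y_{j-i},\qquad
\by^*\bA^j\bx=f_{j+1}.
\]
\end{proposition}
\begin{proof}
Comparing coefficients in $M(M^{-1}b)=b$ and $(c^*M^{-1})M=c^*$ gives
\[
x_{j+1}=\sum_{i=0}^j\tfrac1{i!}N_{i+1}x_{j-i},\qquad
M(\sigma)^*y_{j+1}=\sum_{i=0}^j\tfrac1{i!}N_{i+1}^*M(\sigma)^*y_{j-i}.
\]
The first two formulas follow by induction, and the third from
$\bN\bA^j\bx=x_{j+1}$.
\end{proof}

Let $T_k$ be the tridiagonal Lanczos matrix, with diagonal
$\alpha_1,\dots,\alpha_k$ and off-diagonal entries $\beta_j,\gamma_j$, and put
$\omega_j:=\beta_{j+1}\gamma_{j+1}$. We recall the standard description of these
quantities by the moments \cite{Gragg,Gutknecht}. It defines them for any $f$
analytic at $\sigma$. Let $\cF$ be the linear functional on polynomials with
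$\cF(\mu^j)=f_{j+1}$, and let $H_k=[f_{i+j+1}]_{i,j=0}^{k-1}$, $\tau_k=\det H_k$,
$\tau_0=1$. The matrix $T_k$ exists if and only if $\tau_1\cdots\tau_k\ne0$. Its
characteristic polynomial $\pi_k$ is then the monic polynomial of degree $k$ with
$\cF(\mu^j\pi_k)=0$ for $j<k$, and
\[
h_k:=\cF(\pi_k^2)=\tau_{k+1}/\tau_k=f'(\sigma)\,\omega_1\cdots\omega_k .
\]
Put $Q_k(z):=\det(I-wT_k)$, and let $P_k$ be the Taylor polynomial of degree $k$
of $fQ_k$ at $\sigma$. The orthogonality relations say that
\begin{equation}\label{eq:pade}
fQ_k-P_k=h_kw^{2k+1}+O(w^{2k+2}),\qquad Q_k(\sigma)=1.
\end{equation}
So $P_k/Q_k$ is the diagonal Pad\'e approximant. The eigenvalue approximations
$\sigma+1/\theta$, where $\theta\ne0$ is an eigenvalue of $T_k$, are the zeros of
$Q_k$. We denote their multiset by $\Lambda_k$.

The Ritz vectors for $\lambda^{(k)}=\sigma+1/\theta$ are $p(\bA)\bx$ and
$p(\bA)^*\by$, where $p(\mu)=\pi_k(\mu)/(\mu-\theta)$. The method extracts
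approximate eigenvectors of \eqref{eq:nep} from the terms $i=0$ in
Proposition~\ref{prop:moments}. Up to scaling, they are
\begin{equation}\label{eq:vectors}
x^{(k)}=\res_{z=\sigma}\frac{Q_k(z)\,M(z)^{-1}b}{(z-\lambda^{(k)})w^k},\qquad
(y^{(k)})^*=\res_{z=\sigma}\frac{Q_k(z)\,c^*M(z)^{-1}}{(z-\lambda^{(k)})w^k}.
\end{equation}

Let $Q_{i,j}$ be the principal minor of $I-wT_j$ with indices $i+1,\dots,j$, where
$Q_{j,j}=1$ and $Q_{j+1,j}=0$. For $k\le i\le j$, and with $k\ge1$ in
\eqref{eq:c2}, we have
\begin{subequations}
\begin{align}
P_jQ_k-P_kQ_j&=h_kw^{2k+1}Q_{k+1,j},\label{eq:c1}\\
Q_j&=Q_kQ_{k,j}-\omega_kw^2Q_{k-1}Q_{k+1,j},\label{eq:c2}\\
Q_{k+1,j}Q_{k,i}-Q_{k+1,i}Q_{k,j}&=\omega_{k+1}\cdots\omega_i\,w^{2(i-k)}Q_{i+1,j}.
\label{eq:c3}
\end{align}
\end{subequations}
Indeed, in each identity the two sides agree for the first two values of $j$, and
both satisfy the recurrence $Y_j=(1-\alpha_jw)Y_{j-1}-\omega_{j-1}w^2Y_{j-2}$.
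This recurrence also gives
\begin{equation}\label{eq:minor}
|Q_{i,j}(z)|\le\prod_{i<l\le j}(1+|\alpha_lw|)\prod_{i<l<j}(1+|\omega_lw^2|).
\end{equation}

\subsection{Dependence on the shift}
All of these quantities are meromorphic in $\sigma$. Up to constants, the $h_k/f'$
are the higher Schwarzian derivatives of Kozlovski and Sands \cite{KS}. The next
equations are of the kind known for nonisospectral Toda flows \cite{BS}, and we
claim no novelty for them.

\begin{lemma}[Derivatives with respect to the shift]\label{lem:toda}
Suppose $\tau_1\cdots\tau_k\not\equiv0$, and let $t_k:=\tr T_k$. With primes
denoting $\partial_\sigma$,
\begin{equation}\label{eq:toda}
\frac{\tau_k'}{\tau_k}=2k\,t_k,\qquad
(4k^2-1)\,\omega_k=\sum_{j=1}^k(2j-1)(\alpha_j'-\alpha_j^2).
\end{equation}
Moreover, for fixed $z$,
\begin{equation}\label{eq:dpade}
\partial_\sigma(P_k/Q_k)=(2k+1)\,h_kw^{2k}/Q_k^2 .
\end{equation}
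\end{lemma}
\begin{proof}
Put $\cD p:=\mu^2\,dp/d\mu+\mu p$. Since $f_j'=(j+1)f_{j+1}$, we have
$\cF'(pq)=\cF(p\,\cD q+q\,\cD p)$. Expanding $\cD\pi_k/\pi_k$ at infinity gives
\[
\cD\pi_k=(k+1)\mu\pi_k+t_k\pi_k+\tr(T_k^2)\,\pi_{k-1}+(\text{degree}\le k-2).
\]
Differentiation of $h_k=\cF(\pi_k^2)$ therefore yields
$h_k'/h_k=2(k+1)\alpha_{k+1}+2t_k=2(k+1)t_{k+1}-2kt_k$. Summation gives the first
identity. Differentiation of $\cF(\pi_k\pi_{k-1})=0$ yields
$t_k'=\tr(T_k^2)+(2k+1)\omega_k$. With $\omega_0:=0$ we have
$\tr(T_k^2)-\tr(T_{k-1}^2)=\alpha_k^2+2\omega_{k-1}$, and so
\[
\alpha_k'-\alpha_k^2=(2k+1)\omega_k-(2k-3)\omega_{k-1}.
\]
After multiplication by $2k-1$ this telescopes to the second identity. Finally,
$Q_k^2\,\partial_\sigma(P_k/Q_k)$ is a polynomial in $z$ of degree at most $2k$.
By \eqref{eq:pade} it equals $(2k+1)h_kw^{2k}+O(w^{2k+1})$.
\end{proof}

From now on we write $f=g/d$ with $g,d$ analytic, for instance $g=c^*\adj(M)b$ and
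$d=\det M$, and we put
\[
W_k(\sigma):=d(\sigma)^{2k}\tau_k(\sigma),\qquad \ell_k:=gQ_k-dP_k .
\]

\begin{lemma}[Removal of poles]\label{lem:analytic}
The function $W_k$ and the coefficients in $w$ of $d(\sigma)W_k(\sigma)P_k$ and
$d(\sigma)W_k(\sigma)Q_k$ are analytic in $\sigma$. If $|g|,|d|\le B$ for
$|w|\le r$, then $|W_k(\sigma)|\le B^{2k}r^{-k^2}$. If $r=1$, those coefficients
are bounded by $B^{2k+1}$.
\end{lemma}
\begin{proof}
Up to sign, $W_k$ is the determinant of the Taylor coefficients of orders less
than $2k$ of the functions $w^id$, $w^ig$, $0\le i<k$. This is seen by dividing
all these functions by $d$. Cramer's rule for $\ell_k=O(w^{2k+1})$ shows that the
stated coefficients are, up to sign, the maximal minors of the corresponding
matrix with $i\le k$ and orders at most $2k$. The bounds follow from Parseval's
identity and Hadamard's inequality, as in \cite{Pom69}.
\end{proof}

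\section{Derivation of the convergence theory}\label{sec:theory}
\subsection{Setting and standard estimates}\label{sec:setting}
Until the end of Section~\ref{sec:finite} we fix an integer $N\ge2$ and numbers
$\rho\ge20$ and $0<\eta<1$. The shift $\sigma$ is uniformly distributed in $\DD$.
We assume that $g,d$ are analytic in $\rho\bar\DD$, that $z_0\in\bar\DD$ is a
fixed point, and that
\begin{equation}\label{eq:setting}
\|g\|_\rho\le e^N,\quad \|d\|_\rho\le e^N,\quad \|d\|_1\ge e^{-N},\quad
|g(z_0)|+|d(z_0)|\ge e^{-N}.
\end{equation}
Let $\nu$ be the number of zeros of $d$ in $4\bar\DD$, and put
\[
L:=(\nu+1)\,\eta^{-1}\log(N\rho).
\]
We write $C$ for absolute constants and $X$ for quantities of the form $L^{CN}$.
Both may change from one occurrence to the next. The notation $a\lesssim a'$ means
$a\le L^Ca'$.

A shift is \emph{typical} if it avoids the exceptional sets introduced below.
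There are fewer than ten of these, each of probability at most $\eta/20$. Most
come from Markov's inequality: if $U\ge0$ and $\int_\DD U\lesssim a$, then
$U(\sigma)\lesssim a$ for typical $\sigma$.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(i)] Let $F\not\equiv0$ be analytic in $10\bar\DD$, with
$\|F\|_{10}\le e^Z\|F\|_1$ and $Z\ge1$. Then $F$ has at most $CZ$ zeros $\zeta_i$
in $4\bar\DD$, and
\[
F=\|F\|_1\,e^{\psi}\prod_i(z-\zeta_i),\qquad
|\mathrm{Re}\,\psi|+|\psi'|+|\psi''|\le CZ\quad\text{on }3\bar\DD .
\]
The integrals of $\big|\log(|F|/\|F\|_1)\big|$ and $|F'/F|$ over $\DD$ are at most
$CZ$. For $\delta\le1/2$, the integral of $|(F'/F)'|$ over the points of $\DD$ at
distance at least $\delta$ from the $\zeta_i$ is at most $CZ\log(1/\delta)$.
\item[(ii)] Let $q$ be a polynomial of degree at most $k$, and let
$0<\vartheta<1$. Then $\min_{|z|=s}|q|\ge(\vartheta/C)^k\|q\|_4$ for all
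$s\in[0,4]$ outside a set of measure $\vartheta$. In particular, if $r\le3$ and
$F$ is analytic in $(r+1)\bar\DD$, then
\begin{equation}\label{eq:divide}
\|F\|_r\,\|q\|_4\le C^k\|Fq\|_{r+1}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
In (i), Jensen's formula at a point of $\bar\DD$ where $|F|=\|F\|_1$ bounds the
number of zeros. We have $\mathrm{Re}\,\psi\ge-CZ$ at that point, and
$\mathrm{Re}\,\psi\le Z$ on $4\DD$ by the maximum principle in $10\DD$. Harnack's
inequality and interior estimates for harmonic functions give the bounds on
$\psi$. The integrals are then estimated factor by factor.

In (ii), let $\zeta$ be a zero of $q$ and $|z|=s$. The quotient
$|z-\zeta|/(4+|\zeta|)$ is at least $1/3$ if $|\zeta|\ge8$, and at least
$\big|s-|\zeta|\big|/12$ otherwise. By Cartan's lemma \cite{Levin}, a monic
polynomial in $s$ of degree $j$ has modulus at least $(\vartheta/C)^j$ outside a
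set of measure $\vartheta$. For \eqref{eq:divide}, take $\vartheta=1/2$ and use the
maximum principle.
\end{proof}

\subsection{The size of the recurrence coefficients}
The next proposition is the core of the argument. We add a tiny perturbation to
$f$, which keeps the Hankel determinants from being small for all shifts at once.
It is only a device of the proof, and is removed in Section~\ref{sec:finite}.

\begin{proposition}[Energy estimate]\label{prop:energy}
There is a function $\phi$, analytic in $\rho\bar\DD$ with
$\|\phi\|_\rho\le\rho^{-N}$, such that for typical $\sigma$ the matrix $T_N$ of
$f+\phi$ exists, and the coefficients of $f+\phi$ satisfy
\[
\prod_{k=1}^N(1+|\alpha_k|+|\omega_k|)\le X .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: choice of $\phi$.} Take $z_1\in\bar\DD$ with $|d(z_1)|\ge e^{-N}$.
Let $m$ be the semicircle measure of mass $1/(4\rho)$ on
$[-1/(4\rho),1/(4\rho)]$, and put
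\[
\phi_0(z):=\int\frac{z-z_1}{1-t(z-z_1)}\,dm(t).
\]
Then $\|\phi_0\|_\rho\le1$. At the shift $z_1$, the function $\phi_0$ has
$h_j=(4\rho)^{-1}(8\rho)^{-2j}$, and so $\tau_k\ge(8\rho)^{-k^2}$. We take
$\phi=\epsilon\phi_0$ with $|\epsilon|=\rho^{-N}$. In the rest of the proof all
quantities refer to $f+\phi=(g+d\phi)/d$.

By Lemma~\ref{lem:analytic}, $\|W_k\|_{10}\le e^{4kN}$. Hence
Lemma~\ref{lem:standard}(i) applies to $W_k$ with $Z_k:=5kN-\log\|W_k\|_1$, and to
$d$ with $Z=2N$. The value $W_k(z_1)$ is a polynomial of degree $k$ in $\epsilon$,
whose leading coefficient has modulus at least $e^{-2kN}(8\rho)^{-k^2}$. By
Jensen's formula, the mean of $-\log|W_k(z_1)|$ over $|\epsilon|=\rho^{-N}$ is at
most $CkN\log\rho$ for $k\le2N$. We can therefore fix $\epsilon$ so that
\begin{equation}\label{eq:Z}
Z_{2N}+\sum_{k=1}^{2N}Z_k/k\lesssim N^2 .
\end{equation}

\emph{Step 2: near concavity in $k$.} Let $\mathcal Z$ consist of the zeros of
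$d,W_1,\dots,W_{2N}$ in $4\bar\DD$. Their number is $\lesssim N^3$. By
\eqref{eq:toda},
\begin{equation}\label{eq:that}
\hat t_k:=\frac{W_k'}{2kW_k}=t_k+\frac{d'}{d}.
\end{equation}
Put $U(\sigma):=N^3+\sum_{\zeta\in\mathcal Z}|\sigma-\zeta|^{-1}$. On $3\DD$ we get
$|\alpha_k|\lesssim U$ and $|\alpha_k'|\lesssim U^2$ for $k\le2N$. Then
\eqref{eq:toda} gives $|\omega_k|\lesssim U^2$.

Choose $\delta=N^{-2}L^{-C}$ so that typical shifts have distance more than
$2\delta$ from $\mathcal Z$. Let $\chi\le C\delta^{-2}$ be a smooth radial
probability density supported in $\delta\DD$, and put $u_k:=\chi*\log|W_k|$, so
that $u_0=0$. These functions are smooth and subharmonic near $2\bar\DD$. Near a
typical shift they equal $\log|W_k|$. Since $\omega_k=W_{k+1}W_{k-1}/W_k^2$ and
$\chi*U\lesssim N^3/\delta$, concavity of the logarithm gives
\[
u_{k+1}-2u_k+u_{k-1}\le B:=C\log(NL)\lesssim1
\qquad\text{on }2\bar\DD,\quad 1\le k<2N.
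\]
Thus the functions $v_k:=u_k-u_{k-1}-Bk$ satisfy
\begin{equation}\label{eq:mono}
4N\ge v_1\ge v_2\ge\dots\ge v_{2N}\qquad\text{on }2\bar\DD .
\end{equation}
It follows that $u_{2N}\le4N^2+Nv_N+3BN^2$. By \eqref{eq:Z} and
Lemma~\ref{lem:standard}(i), $|u_{2N}(\sigma)|\lesssim N^2$ for typical $\sigma$.
Hence there is a number $V=NL^C$ such that $v_k(\sigma)\ge-V$ for typical $\sigma$
and all $k\le N$.

\emph{Step 3: a Caccioppoli inequality.} Take $\Phi\in C^2(\mathbb R)$ with
$0\le\Phi''\le1$, with $\Phi=0$ on $(-\infty,-2V]$, and with $\Phi''=1$ on
$[-V,\infty)$. Put $S:=\sum_{k=1}^N\Phi(v_k)/k$, so that $0\le S\lesssim N^2$ on
$2\bar\DD$. Let $c_k:=\Phi'(v_k)/k$ for $k\le N$, and $c_{N+1}:=0$. Summation by
parts gives
\[
\Delta S=\sum_{k=1}^N\frac1k\,\Phi''(v_k)|\nabla v_k|^2
+\sum_{k=1}^N(c_k-c_{k+1})\,\Delta u_k .
\]
By \eqref{eq:mono} we have $c_k\ge c_{k+1}$, so the second sum is nonnegative. We
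multiply by a fixed smooth nonnegative function that equals $1$ on $\DD$ and has
compact support in $2\DD$, and integrate by parts twice. This yields
\[
\int_\DD\sum_{k=1}^N\frac1k\,\Phi''(v_k)|\nabla v_k|^2
\le C\max_{2\bar\DD}S\lesssim N^2 .
\]
At a typical shift $\Phi''(v_k)=1$ and $|\nabla v_k|=|\xi_k|$, where
$\xi_k:=W_k'/W_k-W_{k-1}'/W_{k-1}$. Therefore, for typical $\sigma$,
\begin{equation}\label{eq:xi}
\sum_{k=1}^N|\xi_k|^2/k\lesssim N^2 .
\end{equation}

\emph{Step 4: the coefficients.} Since $2k\hat t_k=\xi_1+\dots+\xi_k$, the
Cauchy--Schwarz inequality and \eqref{eq:xi} give $|\hat t_k|\lesssim N$ for
$k\le N$. We have $2k\alpha_k=\xi_k-2\hat t_{k-1}$ for $k\ge2$. Also
$\alpha_1=\hat t_1-d'/d$, where $|d'/d|\lesssim N$ for typical $\sigma$. Hence
\[
\sum_{k=1}^Nk|\alpha_k|^2\lesssim N^2 .
\]
By \eqref{eq:Z}, \eqref{eq:that} and the last statement of
Lemma~\ref{lem:standard}(i), we also have $\sum_{k\le N}|t_k'|\lesssim N^2$ for
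typical $\sigma$. Summation by parts in \eqref{eq:toda} gives
\[
(4k^2-1)\omega_k=(2k-1)t_k'-2\sum_{j<k}t_j'-\sum_{j\le k}(2j-1)\alpha_j^2 ,
\]
so $k^2|\omega_k|\lesssim k|t_k'|+N^2$. Altogether,
$\sum_{k\le N}k^2(1+|\alpha_k|^2+|\omega_k|)\lesssim N^3$. The inequality of
arithmetic and geometric means now gives
\[
\prod_{k=1}^N(1+|\alpha_k|^2+|\omega_k|)\le(L^CN^2)^N/N!^2\le X.\qedhere
\]
\end{proof}

\subsection{A finite run}\label{sec:finite}
We measure best approximation in the linearized form
\[
e_k:=\min\{\|gq-dp\|_3:\ \deg p\le k,\ \deg q\le k,\ \|q\|_3=1\}.
\]
These numbers are nonincreasing and at most $e^N$. Let $J$ be the first index with
$e_J<\rho^{-N/2}$.

\begin{theorem}[Finite run]\label{thm:finite}
There is an absolute constant $C_0$ with the following property. Assume
\eqref{eq:setting} and $\rho\ge L^{C_0}$, and put $X=L^{C_0N}$. Then $J\le N$. With
probability at least $1-\eta$, the matrix $T_J$ of $f$ exists and the following
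statements hold.
\begin{itemize}
\item[(i)] We have $\prod_{k\le J}(1+|\alpha_k|+|\omega_k|)\le X$, and for all
$k\le J$,
\[
\|P_k\|_4+\|Q_k\|_4\le X,\qquad |h_k|+\|\ell_k\|_2\le Xe_k .
\]
\item[(ii)] For all $k<J$,
\[
|h_k|\ge e_k/X,\qquad|\ell_k(z_0)|\ge e_k/X,\qquad|P_k(z_0)|+|Q_k(z_0)|\ge1/X .
\]
\item[(iii)] If $d(z_0)=0$ and $|d'(z_0)|\ge e^{-N}$, then for all $k<J$,
\[
e_k/X\le\min\{1,\dist(z_0,\Lambda_k)\}\le Xe_k .
\]
\end{itemize}
\end{theorem}
\begin{proof}
In the proof $X$ again denotes a varying quantity $L^{CN}$, with $C$ independent
of $C_0$. We choose $C_0$ last, so every $X\rho^{-N/2}$ that occurs may be assumed
small. Taking for $p,q$ the Taylor polynomials of $g,d$ at $0$, suitably
normalized, gives $e_N\le X\rho^{-N}$. Hence $J\le N$.

A typical $\sigma$ has distance at least $2\delta_1$, where $\delta_1=L^{-C}$, from
$z_0$ and from the zeros of $d$. Since $\nu\le CN$, Lemma~\ref{lem:standard}(i)
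gives $|d|\ge1/X$ for $|w|\le\delta_1$. By Cauchy's estimates, for $F$ analytic in
$2\bar\DD$,
\begin{equation}\label{eq:taylor}
\text{the Taylor coefficients of $F/d$ at $\sigma$ of orders $\le2N+1$ are
bounded by $X\|F\|_2$.}
\end{equation}

\emph{Step 1: a lower bound for the perturbed function.} A tilde marks quantities
that belong to $f+\phi$. By Proposition~\ref{prop:energy}, \eqref{eq:minor} and
\eqref{eq:taylor}, all $\til Q_{i,j}$ and $\til P_j$ with $j\le N$ are bounded by
$X$ on $4\bar\DD$. Thus $\|\til\ell_N\|_\rho\le X\rho^N$. Since $\til\ell_N$ is
divisible by $w^{2N+1}$, the maximum principle gives
$\|\til\ell_N\|_4\le X\rho^{-N}$. For $k<N$, \eqref{eq:c1} gives
\[
\til\ell_k\til Q_N=\til\ell_N\til Q_k+d\,\til h_kw^{2k+1}\til Q_{k+1,N}.
\]
We use \eqref{eq:divide} and $\til Q_N(\sigma)=\til Q_k(\sigma)=1$ to obtain
\[
e_k\le\|g\til Q_k-d\til P_k\|_3\le\|\til\ell_k\|_3+X\rho^{-N}
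\le X(|\til h_k|+\rho^{-N}).
\]
For $k<J$ we have $e_k\ge\rho^{-N/2}$, and therefore $|\til h_k|\ge e_k/X$.

\emph{Step 2: removal of the perturbation.} We identify polynomials with their
coefficient vectors. For $k\le J$, the matrix
$\til H_k^{-1}=\sum_{j<k}\til\pi_j\til\pi_j^T/\til h_j$ has norm at most
$X\rho^{N/2}$. The Taylor coefficients of $f$ and $f+\phi$ at $\sigma$ differ by
at most $\rho^{-N}$. Hence $H_k$ is invertible and
$\|\pi_k-\til\pi_k\|\le X\rho^{-N/2}$. Moreover,
\[
|h_k-\til h_k|=|(\cF-\til\cF)(\pi_k\til\pi_k)|\le X\rho^{-N}.
\]
It follows that $|h_k|\ge|\til h_k|/2\ge e_k/X$ for $k<J$. It also follows that
$|\alpha_k|\le|\til\alpha_k|+1$ and $|\omega_k|\le2|\til\omega_k|+1$ for $k\le J$.
This proves the bound on the product in (i). The bounds on $P_k$ and $Q_k$ follow
from \eqref{eq:minor} and \eqref{eq:taylor}.

\emph{Step 3: the upper bound.} Let $k\le J$, let $p,q$ attain $e_k$, and put
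$E=gq-dp$ and $Y=pQ_k-P_kq$. Then
\[
\ell_kq=EQ_k+dY .
\]
Since $\deg Y\le2k$ and $\ell_k=O(w^{2k+1})$, the polynomial $Y$ is the Taylor
polynomial of degree $2k$ of $-EQ_k/d$ at $\sigma$. By \eqref{eq:taylor},
$\|Y\|_3\le Xe_k$. So $\|\ell_kq\|_3\le Xe_k$, and \eqref{eq:divide} gives
$\|\ell_k\|_2\le Xe_k$. As $h_k$ is a Taylor coefficient of $\ell_k/d$, this
completes (i).

\emph{Step 4: the prescribed point.} Let $k<J$ and
$m_k:=\overline{d(z_0)}Q_k(z_0)+\overline{g(z_0)}P_k(z_0)$. We consider
\[
F_1(\sigma):=d(\sigma)W_k(\sigma)\,\ell_k(z_0),\qquad
F_2(\sigma):=d(\sigma)W_k(\sigma)\,m_k
\]
as functions of the shift. By Lemma~\ref{lem:analytic} they are analytic, and
$\|F_i\|_{10}\le e^{CN^2}$. By \eqref{eq:dpade},
\begin{equation}\label{eq:wronski}
F_1F_2'-F_2F_1'=(|g(z_0)|^2+|d(z_0)|^2)\,(2k+1)\,
d(\sigma)^2W_k^2\,h_k\,(z_0-\sigma)^{2k}.
\end{equation}
The exceptional sets introduced so far have total probability less than $1/2$, so
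some $\sigma$ with $|\sigma|\le3/4$ avoids them. At that shift
$|h_j|\ge\rho^{-N}$ for $j\le k$, and the right-hand side of \eqref{eq:wronski} has
modulus at least $\exp(-N^2L^C)$. By Cauchy's estimates,
$\|F_i\|_1\ge\exp(-N^2L^C)$ for $i=1,2$. Lemma~\ref{lem:standard}(i) now gives
$\int_\DD|F_i'/F_i|\lesssim N^2$. After summing over $i$ and $k$, we see that
$|F_i'/F_i|\lesssim N^3$ for typical $\sigma$, for all $k<J$ simultaneously.
Division of \eqref{eq:wronski} by $F_1F_2$ yields
\[
|\ell_k(z_0)|\,|m_k|\ge|h_k|/X\ge e_k/X .
\]
By (i), $|m_k|\le X$ and $|\ell_k(z_0)|\le Xe_k$. This proves (ii).

\emph{Step 5: a simple pole.} In (iii) we have $Q_k(z_0)=\ell_k(z_0)/g(z_0)$, so
$e_k/X\le|Q_k(z_0)|\le Xe_k$. The lower bound follows from $\|Q_k'\|_2\le X$. For
the upper bound we may assume that $e_k\le L^{-CN}$ with $C$ large. Then (ii)
gives $|P_k(z_0)|\ge1/X$. At $z_0$ we have $\ell_k'=g'Q_k+gQ_k'-d'P_k$, and so
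$|Q_k'(z_0)|\ge1/X$. Hence $Q_k$ has a zero within distance
$k|Q_k(z_0)/Q_k'(z_0)|\le Xe_k$ of $z_0$.
\end{proof}

At the accuracy $\rho^{-N/2}$, the factor $X$ costs a fraction
$2C_0\log L/\log\rho$ of the digits. The length of the run enters this fraction
only through $\log\log N$. This is the origin of condition \eqref{eq:growth}.

\subsection{Convergence of the eigenvalue approximations}

\begin{theorem}[Exact rate for almost every shift]\label{thm:main}
Suppose that $M$ is entire and satisfies \eqref{eq:growth}, and that
$f=c^*M^{-1}b$ is not rational. Then $\eps_k^{1/k}\to0$, and for almost every
$\sigma\in\CC$ the following holds as $k\to\infty$.
\begin{itemize}
\item[(i)] There is no breakdown, and $|\omega_1\cdots\omega_k|=\eps_k^{1+o(1)}$.
\item[(ii)] Let $\lambda$ be any pole of $f$, and let $m$ be its order. The $m$
points of $\Lambda_k$ nearest to $\lambda$ have distance $\eps_k^{1/m+o(1)}$ from
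$\lambda$. All other points have distance at least $\eps_k^{o(1)}$.
\item[(iii)] $|f(z)-P_k(z)/Q_k(z)|=\eps_k^{1+o(1)}$ for almost every $z\in\CC$.
\end{itemize}
\end{theorem}
\begin{proof}
The functions $g=c^*\adj(M)b$ and $d=\det M$ satisfy \eqref{eq:growth}. A dilation
of the variable changes $h_k$ only by a geometric factor, which is negligible once
we know that $\eps_k^{1/k}\to0$. Using the countably many integer dilations, we may
therefore assume that $K$, the shift and the point $z_0$ under consideration lie
in $\DD$. We cancel the common zeros of $g$ and $d$ in $4\bar\DD$. The numbers
$e_k$ are positive because $f$ is not rational. Taylor polynomials of $g$ and $d$
show that $e_k^{1/k}\to0$.

We first show that $\eps_k=e_k^{1+o(1)}$. In this paragraph constants may depend
on $f$ and $K$. Let $p,q$ attain $e_k$. By Lemma~\ref{lem:standard}(ii), applied
about the center of $K$, there is a circle in a fixed thin annulus around $K$ on
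which $|f-p/q|\le C^ke_k$. We take the annulus disjoint from $K$ and so close to
it that it neither meets nor surrounds a pole. Inside the circle, the Cauchy
integral of $p/q$ is a rational function of degree at most $k$. Hence
$\eps_k\le C^ke_k$. Conversely, suppose that $|f-p/q|\le2\eps_k$ on $K$ and
$\|q\|_3=1$. Then $E=gq-dp$ satisfies $|E|\le C\eps_k$ on $K$, and
$\|E\|_R\le C_R^k$ for each $R$. The two-constants theorem gives
$e_k\le\|E\|_3\le C_R^k\eps_k^{1-\vartheta(R)}$, where $\vartheta(R)\to0$ as
$R\to\infty$. The claim follows.

Now fix $z_0\in\DD$ and an integer $D\ge4C_0$. We apply Theorem~\ref{thm:finite}
with
\begin{equation}\label{eq:param}
N=2^i,\qquad\rho=(\log N)^D,\qquad\eta=(\log N)^{-2}.
\end{equation}
For large $i$, \eqref{eq:growth} implies \eqref{eq:setting}, and
$L\le(\log N)^4$. The failure probabilities are summable. By the Borel--Cantelli
lemma, for almost every $\sigma\in\DD$ the conclusions hold for all $D$ and all
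$i\ge i_0(D,\sigma)$. Given a large $k$, take the smallest such $N$ with
$e_k\ge\rho^{-N/2}$. Then $k<J$, and minimality gives $e_k\le(\log N)^{-DN/5}$.
Consequently $X\le e_k^{-20C_0/D}$. Since $D$ is arbitrary, there is no breakdown,
and
\begin{equation}\label{eq:asym}
\begin{gathered}
|h_k|,\ \ |\ell_k(z_0)|,\ \ \|\ell_k\|_2\quad\text{are all }\eps_k^{1+o(1)},\\
|P_k(z_0)|+|Q_k(z_0)|,\ \ \|P_k\|_4+\|Q_k\|_4\quad\text{are both }\eps_k^{o(1)}.
\end{gathered}
\end{equation}
This proves (i). If $d(z_0)\ne0$, then $P_k=(gQ_k-\ell_k)/d$ and \eqref{eq:asym}
give $|Q_k(z_0)|=\eps_k^{o(1)}$. Since $f-P_k/Q_k=\ell_k/(dQ_k)$, Fubini's theorem
gives (iii).

For (ii), let $z_0=\lambda$ be one of the countably many poles, and write
$Q_k=\sum_jq_j(z-\lambda)^j$. Near $\lambda$ we have $Q_k=\ell_k/g+(d/g)P_k$, and
$d/g$ vanishes exactly to order $m$. By \eqref{eq:asym},
\begin{equation}\label{eq:qj}
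|q_0|=\eps_k^{1+o(1)},\qquad|q_j|\le\eps_k^{1+o(1)}\ \ (j<m),\qquad
|q_m|=\eps_k^{o(1)},\qquad\max_j|q_j|=\eps_k^{o(1)}.
\end{equation}
Fix $s>0$ and consider the circle $|z-\lambda|=\eps_k^s$ for large $k$. If
$s>1/m$, the term with $j=0$ exceeds the sum of the others. If $s<1/m$, the term
with $j=m$ does. Rouch\'e's theorem gives (ii).
\end{proof}

\begin{remark}[Finite order and delay problems]\label{rem:order}
Suppose in addition that $M$ has order at most $\varrho\in(0,\infty)$. Taylor
polynomials give $\eps_k\le k^{-k/\varrho+o(k)}$. Lemma~\ref{lem:analytic}, with
$r=k^{1/\varrho'}$ and $\varrho'>\varrho$ arbitrary, gives
$|h_0\cdots h_{k-1}|\le k^{-k^2/\varrho+o(k^2)}$. Hence the error at a simple pole
is at most $k^{-k/\varrho+o(k)}$ for all $k$, and at most $k^{-2k/\varrho+o(k)}$
along a subsequence. For delay problems, such as
$M(\lambda)=-\lambda^2I+A_0+e^{-\lambda}A_1$ in \cite{GJ}, we can take
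$\varrho=1$.
\end{remark}

\subsection{Spurious approximations and eigenvectors}
Theorem~\ref{thm:main} allows $\Lambda_k$ to contain further points that
approximate no eigenvalue. These disappear at steps where $\omega_k$ nearly splits
the Lanczos matrix in two.

\begin{theorem}[Steps without spurious approximations]\label{thm:clean}
Under the assumptions of Theorem~\ref{thm:main}, for almost every $\sigma$ there is
an infinite set $\mathcal K$ of steps along which the following holds.
\begin{itemize}
\item[(i)] Each bounded set eventually contains no points of $\Lambda_k$ other than
those converging to poles of $f$ as in Theorem~\ref{thm:main}(ii). Moreover,
$P_k/Q_k\to f$ locally uniformly away from the poles.
\item[(ii)] Let $b,c$ be generic, and let $\lambda$ be a simple eigenvalue with
eigenvectors $x,y$. For the point $\lambda^{(k)}\in\Lambda_k$ nearest to
$\lambda$, the vectors \eqref{eq:vectors} satisfy $\angle(x^{(k)},x)^{1/k}\to0$ and
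$\angle(y^{(k)},y)^{1/k}\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a shift for which the previous proof applies in all sufficiently large integer
dilations. Let $r\le|w|\le r'$ be an annulus without poles. We claim that for
infinitely many $k$, the number of zeros of $Q_k$ in $|w|\le r$ is at most the
number of poles of $f$ there. After a dilation the disk $|w|\le r'$ lies in $\DD$.
We use \eqref{eq:param} with a large fixed $D$, put $\kappa:=\log\log N$, and let
$N\to\infty$.

\emph{Step 1: choice of $k$.} For $1\le j\le J$ put
\[
a_j:=\log^+(1/|\omega_j|),\qquad
s_j:=3\kappa+\log\big[(1+|\alpha_j|)(1+|\alpha_{j+1}|)(1+|\omega_j|)\big],
\]
where $\alpha_{J+1}$ is read as $0$. We write $a[i,j]$ and $s[i,j]$ for sums over
index intervals. Theorem~\ref{thm:finite}(i) gives, with $C$ independent of $D$,
\[
s[1,J]\le CN\kappa,\qquad a[1,J]\ge\log|h_0/h_J|\ge(D/2-C)N\kappa .
\]
Call $k$ \emph{good} if $a[i,j]\ge20\,s[i,j]$ whenever $1\le i\le k\le j\le J$. The
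other indices are covered by intervals violating this inequality, and in a minimal
cover no index belongs to three intervals. So the sum of their $a_j$ is at most
$40\,s[1,J]$. Let $k_1$ be the first index with $a[1,k_1]\ge DN\kappa/4$, and let
$k$ be the last good index not exceeding $k_1$. Both exist if $D$ is large. We have
$a[1,k]\ge(D/4-C)N\kappa$, so $k\to\infty$. We also have
$|h_{k-1}|\ge|h_0|\rho^{-N/4}$.

\emph{Step 2: splitting on a circle.} Put $i_0:=k$. Given $i_l<J$, put
$S_l:=s[k,i_l]$, and let $i_{l+1}$ be the first index with $s[k,i_{l+1}]>2S_l$, or
$J$ if there is none. This sequence has $O(\log N)$ terms. Define in the same way a
decreasing sequence $i_l'$ from $k$ to $0$. We apply Lemma~\ref{lem:standard}(ii)
about $\sigma$ with $\vartheta=(\log N)^{-2}$. It gives a circle $\Gamma$ in the
annulus, centered at $\sigma$, on which
\[
|Q_{i,j}|\ge e^{-3\kappa(j-i)}\qquad
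\text{for all pairs }(i,j)=(k,i_l),\ (i_l',k),\ (0,J).
\]
Let $i=i_l$ and $j=i_{l+1}$, so that $s[k,j-1]\le2S_l$. On $\Gamma$ we have
$|Q_{k,i}Q_{k,j}|\ge e^{-3S_l}$, and \eqref{eq:minor} gives
$|Q_{i+1,j}|\le e^{S_l}$. Since $k$ is good,
\[
|\omega_k|^{1/2}|\omega_{k+1}\cdots\omega_i|\le e^{S_l-a[k,i]/2}\le e^{-9S_l}.
\]
Now \eqref{eq:c3} gives
\[
|\omega_k|^{1/2}\left|\frac{Q_{k+1,j}}{Q_{k,j}}-\frac{Q_{k+1,i}}{Q_{k,i}}\right|
\le e^{-5S_l}\qquad\text{on }\Gamma .
\]
We sum over $l$, using $S_l\ge2^l\kappa$ and $Q_{k+1,k}=0$. This shows that
$|\omega_k|^{1/2}|Q_{k+1,J}/Q_{k,J}|\to0$ uniformly on $\Gamma$. The same argument
with the order of the indices reversed gives
$|\omega_k|^{1/2}|Q_{k-1}/Q_k|\to0$. By \eqref{eq:c2}, $Q_kQ_{k,J}/Q_J\to1$
uniformly on $\Gamma$.

\emph{Step 3: counting zeros.} By \eqref{eq:c1},
\[
\Psi:=Q_k\cdot\frac{fQ_{k-1}-P_{k-1}}{h_{k-1}w^{2k-1}}
=\frac{Q_kQ_{k,J}}{Q_J}+\frac{\ell_JQ_{k-1}Q_k}{d\,Q_Jh_{k-1}w^{2k-1}} .
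\]
On $\Gamma$ the last term is at most $e^{CN\kappa}\rho^{-N/4}$, which tends to zero
if $D$ is large. So $\Psi$ has as many zeros as poles inside $\Gamma$. The second
factor in the definition of $\Psi$ has no more poles than $f$. This proves the
claim.

We let $r\to\infty$ and choose a diagonal sequence $\mathcal K$. Together with
Theorem~\ref{thm:main}(ii), this gives the first statement of (i). On a compact set
without poles we then have $|Q_k|\ge C^{-k}$, with $C$ depending on the set and on
$\sigma$. Uniform convergence follows from \eqref{eq:asym}.

\emph{Step 4: eigenvectors.} Put $\hat Q:=Q_k/(z-\lambda^{(k)})$, and take a circle
$|w|=r\ge2|\lambda-\sigma|$ without eigenvalues. By (i), the zeros of $Q_k$ inside
it converge to the poles of $f$, with the correct multiplicities. Each zero $\zeta$
outside contributes a factor $1-w/(\zeta-\sigma)$. Therefore $|\hat Q|\le C_r2^k$ on
the circle, and $|\hat Q(\lambda)|\ge2^{-k}/C_r$.

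We express $x^{(k)}$ in \eqref{eq:vectors} by the integral over this circle and the
residues at the enclosed eigenvalues. The residue at $\lambda$ is
$\hat Q(\lambda)(\lambda-\sigma)^{-k}$ times a fixed nonzero multiple of $x$. By
genericity and \eqref{eq:qj}, the other residues are $O(\eps_k^{1/2})$. The
integral is $O((2/r)^k)$. Thus
$\limsup\angle(x^{(k)},x)^{1/k}\le4|\lambda-\sigma|/r$, and $r$ can be arbitrarily
large. The proof for $y^{(k)}$ is the same.
\end{proof}

The uniform convergence in (i) is the conclusion of the Baker--Gammel--Wills
conjecture \cite{BGW}, here for hyper-order zero and almost every expansion point.
For general functions meromorphic in a disk that conjecture is false
\cite{Lubinsky}.

\section{Examples showing the role of the assumptions}\label{sec:examples}
The following examples are scalar, with $b=c=1$ and $f=1/M$. They use a lacunary
construction in the spirit of Wallin \cite{Wallin} to place a cluster of spurious
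poles at an eigenvalue. We consider shifts in $\Sigma:=\{|\sigma-1|\le1/2\}$. If
$f$ is not rational, then each $W_k$ is a constant multiple of the Wronskian of
linearly independent functions. So only countably many shifts are eigenvalues or
lead to a breakdown, and we leave these out.

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following cases there is a non-rational $M$ with the simple
eigenvalue $0$ for which $\Delta_k:=\dist(0,\Lambda_k)$ behaves as stated.
\begin{itemize}
\item[(i)] $M$ is entire of exponential type, and for a dense $G_\delta$ set of
shifts in $\Sigma$ we have $\Delta_k\ge k^{-5}$ for infinitely many $k$.
\item[(ii)] Given $\varrho>0$, $M$ is entire with
$|M(z)|\le\exp\exp(|z|^\varrho)$ for large $|z|$. There is $\vartheta>0$ such that,
for every shift in $\Sigma$, we have $\Delta_k\ge\eps_k^{1-\vartheta}$ for
infinitely many $k$. Here $K\subset\DD\setminus\{0\}$.
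\item[(iii)] Given $\rho\ge2$, $M$ is analytic in $\rho\bar\DD$, and
$\limsup\Delta_k>0$ for every shift in $\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $C_1$ and $i_0$ be large. For $i\ge i_0$ put $k_i:=2^{i^2}$. We shall choose
points $\sigma_i\in\Sigma$, a nondecreasing sequence $R_i\in[C_1,k_i]$, and radii
$\delta_i\in[R_i^{-5},1/C_1]$. Dropping the index $i$, we put $m:=4k_{i-1}$,
$l:=k-m$ and $\epsilon:=R^{-4k}$. Let $U$ be the Taylor polynomial of degree $l$ of
$(1-z/\sigma_i)^{-3k}$ at $0$, and define
\[
\phi_i(z):=\epsilon\,\frac{1-(1-z/\sigma_i)^{3k}U(z)}{z^l}+\epsilon^3z^{4k},\qquad
M(z):=z+\sum_{i\ge i_0}\phi_i(z).
\]
The quotient is a polynomial of degree at most $3k$ that vanishes at $0$, and the
moduli of its coefficients sum to at most $C^k$. Hence
\begin{equation}\label{eq:phi}
|\phi_i(z)|\le|z|\,\big(C\max(1,|z|)/R_i\big)^{4k_i}.
\end{equation}
In particular $M$ is analytic in $3\bar\DD$, and $|M(z)/z-1|\le1/2$ there.

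Let $i$ be large, and let $\sigma\in\Sigma$ satisfy $|\sigma-\sigma_i|\le\delta$.
Let $P,Q$ be any polynomials of degree at most $k$ with $\|P\|_1=1$ and
$Q-MP=O(w^{2k+1})$, for instance multiples of $P_k,Q_k$. We claim that every zero
$z$ of $Q$ satisfies
\begin{equation}\label{eq:lower}
|z|\ge\min\{R^{-5},\ \epsilon\,(C\delta)^{-k}\}.
\end{equation}
We write $\mathcal E$ for any polynomial the moduli of whose coefficients sum to at
most $(C\delta)^k$. Put $p:=z+\sum_{j<i}\phi_j$, which has degree $m$. The
polynomial $z^l(Q-pP)-\epsilon P$ has degree at most $2k$. It is therefore the
Taylor polynomial of degree $2k$ at $\sigma$ of
\[
\big(z^l(M-p)-\epsilon\big)P
=-\epsilon(1-z/\sigma_i)^{3k}UP+z^l\Big(\epsilon^3z^{4k}+\sum_{j>i}\phi_j\Big)P .
\]
We apply Cauchy's estimates on $|w|=\delta$ to the first term. The second term is
at most $C^k\epsilon^3$ on $|w|=1$, and $\epsilon^2\le\delta^k$. This gives
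$z^l(Q-pP)-\epsilon P=\epsilon\mathcal E$. Comparing coefficients, we find a
polynomial $S$ of degree at most $m$ such that
\begin{equation}\label{eq:PQ}
P=z^lS+\mathcal E,\qquad Q=(z^lp+\epsilon)S+p\,\mathcal E+\epsilon\,\mathcal E .
\end{equation}
Since $\deg Q\le l+m$, the part $B$ of $pS$ of degree greater than $m$ is of the
form $\mathcal E$. The polynomial $S-S(0)$ consists of the positive powers in the
expansion of $B/p$ at infinity. The leading coefficient of $p$ is at least
$R^{-3m}$. Its other terms have degree at most $3m/4$, and the moduli of their
coefficients sum to at most $2$. So $|p|\ge1$ for $|z|\ge2R^{12}$. As
$m\log R=o(k)$, Cauchy's estimates on $|z|=2R^{12}$ give $S=S(0)+\mathcal E$. From
$\|P\|_1=1$ we get $|S(0)|\to1$. For $|z|\le1$ we have $|p(z)|\le2|z|$, and
\eqref{eq:PQ} yields
\[
|Q(z)|\ge\epsilon/2-C|z|^{l+1}-(C\delta)^k|z| .
\]
Since $l/k\to1$, this proves \eqref{eq:lower}. In particular $Q(0)\ne0$, so $M$
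cannot be rational.

For (i), take $R_i=k_i$, $\delta_i=R_i^{-5}$ and a sequence $\sigma_i$ that is dense
in $\Sigma$. By \eqref{eq:phi}, $M$ has exponential type. The shifts that lie in
infinitely many disks $|\sigma-\sigma_i|<\delta_i$ form a dense $G_\delta$ set, and
\eqref{eq:lower} gives $\Delta_k\ge k^{-5}$ at the corresponding steps.

For (ii), take $R_i=i^D$ with an integer $D>2/\varrho$, and $\delta_i=i^{-1/3}$. By
\eqref{eq:phi}, $|M(z)|\le\exp\exp(O(|z|^{2/D}))$. For large $j$ we can choose the
points $\sigma_i$ with $2^j\le i<2^{j+1}$ so that their disks cover $\Sigma$. Then
every shift has infinitely many steps with
$\Delta_k\ge C^{-k}\epsilon^{1-1/(12D)}$. The approximant $1/p$ shows that
$\eps_k=O(C^k\epsilon)$. Since $\epsilon^{1/k}\to0$, we can take
$\vartheta=1/(13D)$.

For (iii), take a constant $R_i=R$ that is large compared with $\rho$, and
$\delta_i=R^{-5}$. Let $\sigma_i$ run periodically through a finite $R^{-5}$-net of
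$\Sigma$. Then every shift has $\Delta_k\ge R^{-5}$ for infinitely many $k$.
\end{proof}

\section{Discussion, conclusions and outlook}\label{sec:conclusion}
For entire problems of hyper-order zero with non-rational $f$, a random complex
shift makes the eigenvalue approximations of the infinite bi-Lanczos method
converge at the rate of best rational approximation, to leading order in the
exponent. The algorithm itself is unchanged. The proofs of Theorems~\ref{thm:main}
and \ref{thm:clean}(i) use only that $f$ is a non-rational quotient of two entire
functions satisfying \eqref{eq:growth}. They therefore apply to the Pad\'e
approximants of any such quotient, and to problems that combine rational and delay
terms.

Theorem~\ref{thm:sharp}(iii) shows that analyticity in a disk, the standing
assumption of \cite{GJ}, does not imply convergence of the full sequence, even with
a random shift. For problems with branch points, such as the electromagnetic cavity
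in \cite{GJ}, we obtain only Theorem~\ref{thm:finite}, which requires a large ratio
between the radius of analyticity and the radius of the disk of shifts. It would be
natural to combine the energy estimate with Stahl's theory \cite{Stahl} in that
case.

Some further questions remain. We have proved convergence of the eigenvectors only
along a subsequence. Real shifts form a null set and are not covered. We have not
computed $C_0$, and the stagnation in finite precision reported in \cite{GJ} lies
outside our analysis.

\end{document}
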